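# Minimax Generalization Analysis for Mixtures of Convex Pointwise and Non-convex Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analysis shows that a convex mixture of pointwise and pairwise learning (PPL), with weights $\tau$ and $1-\tau$, is learned as fast as its two parts. However, cannot-link and contrastive pairwise losses are not convex. We determine how far the theory extends to them. Let the pointwise loss be convex and Lipschitz. Let the pairwise loss be a Lipschitz function of a linear score ($r=1$), or of a distance in an $r$-dimensional linear embedding. We prove that the dimension-free minimax excess risk is, up to universal constants,
$$
\frac1{\sqrt n}+\min\Big\{\tau,\ 1-\tau,\ \Big(\frac{\tau(1-\tau)^2r}{n}\Big)^{1/3}\Big\}.
$$
Thus each loss alone is learned at rate $n^{-1/2}$ for every $r$, while their mixture has rate $(r/n)^{1/3}$ and is not learnable uniformly in $r$. Optimally tuned regularized risk minimization (RRM) is slower still, with exact rate $(r/n)^{1/4}$. We also find the minimax rate for smoother pairwise losses up to a logarithm, and show that optimistic $O(1/n)$ rates are lost under mixing.

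## Introduction

PPL trains a model on the sum of two losses, one evaluated on single examples and one on pairs. Wang et al. (2023) analyzed it by algorithmic stability. Under convexity assumptions, they proved excess risk bounds of order $n^{-1/2}\log n$ for stochastic gradient descent and RRM, and of order $1/n$ for smooth low-noise problems. The mixing weight affects only the constants, which suggests that mixing has no statistical cost.

The exponent $1/2$ is already optimal for linear losses, so the main room for improvement lies in the assumptions. The example of Wang et al. (2023, Remark 8), the model of Liu and Zhang (2015), contains a *cannot-link* term that pushes dissimilar examples apart. This term is concave, and the objective is convex only if the other terms outweigh it. Contrastive losses (Hadsell, Chopra, and LeCun 2006) and ramp losses for ranking are also non-convex.

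On their own, these pairwise losses are statistically easy, because their empirical risks converge uniformly at rate $n^{-1/2}$. A convex pointwise loss is easy for a different reason: regularization makes its minimizer stable. It is natural to hope that the two arguments combine to give $n^{-1/2}$ for the mixture. We show that no algorithm achieves this.

Our contribution has two parts. First, we give matching lower and upper bounds on the minimax excess risk, including its dependence on the mixing weight and the embedding dimension. Second, we find the exact rate of RRM, which is polynomially worse than the minimax rate. Table 1 summarizes the results.

| Losses | Algorithm | Reference | Excess risk |
|---|---|---|---|
| Convex pointwise | RRM | Shalev-Shwartz et al. (2010) | $\Theta(n^{-1/2})$ |
| Non-convex pairwise | Empirical minimizer | Uniform convergence (Lemma 1) | $\Theta(n^{-1/2})$ |
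| Convex + convex | RRM | Wang et al. (2023) | $O(n^{-1/2}\log n)$ |
| Convex + non-convex | Best possible | Theorems 1 and 2 | $\Theta((r/n)^{1/3})$ |
| Convex + non-convex | Best tuned RRM | Theorems 3 and 4 | $\Theta((r/n)^{1/4})$ |

*Table 1: Dimension-free rates for Lipschitz losses. In the last two rows, $\tau\in(0,1)$ is fixed and $r/n$ is small.*

## Related Work

**Pointwise and pairwise learning.** Pairwise learning has been analyzed through $U$-processes (Clémençon, Lugosi, and Vayatis 2008) and through stability (Lei, Ledent, and Kloft 2020). Wang et al. (2023) extended the latter approach to PPL. The moment inequality behind their analysis has since been freed of its logarithm (Nguyen-Cung and Nguyen 2026), and the resulting pointwise tail bound is sharp (Dewasurendra 2026). These results start from a stable algorithm and do not say when a good one exists. If every objective converges uniformly, so does every weighted sum (Súkeník and Lampert 2022), but convex losses need not have dimension-free uniform convergence.

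**Generalization analysis.** Shalev-Shwartz et al. (2010) and Feldman (2016) showed that empirical minimizers can fail in stochastic convex optimization, although RRM succeeds. Our lower bounds adapt Feldman's random subsets of well-separated directions. We use the pairwise loss to turn them into an obstacle for all algorithms. Sekhari, Sridharan, and Kale (2021) showed that RRM can fail for non-convex losses with a convex mean, which is a different class from ours.

Foster et al. (2019) combined stability and Rademacher complexity for learners that select from a data-dependent set. Our optimal learner has this form. Its analysis builds on an observation of Carmon, Livni, and Yehudayoff (2023): a Bregman divergence is nonnegative, so a small mean forces a small variance. They apply this at the minimizer of a convex risk. We apply it on every cell of a multiscale partition, on which the non-convex part is nearly affine. We know of no earlier minimax rates for the mixtures studied here.

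## Preliminaries

### Pointwise and Pairwise Learning

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn independently from a distribution $\rho$ on $\mathcal Z$. To avoid measurability questions we take $\mathcal Z$ finite, of arbitrary size. The parameter space is
$$\mathcal W=\{w\in\mathbb R^{r\times d}:\|w\|\le1\},$$
where $\|\cdot\|$ is the Frobenius or Euclidean norm. Given a pointwise loss $f$ and a pairwise loss $g$, put
$$
R^{point}(w)=\mathbb E f(w;z),\qquad R^{pair}(w)=\mathbb E g(w;z,\tilde z),
$$
$$
R_S^{point}(w)=\frac1n\sum_i f(w;z_i),\qquad R_S^{pair}(w)=\frac1{n(n-1)}\sum_{i\ne j}g(w;z_i,z_j),
$$
where $z,\tilde z\sim\rho$ are independent. Throughout, $\lambda:=1-\tau$. The PPL risk is $R=\tau R^{point}+\lambda R^{pair}$, and $R_S$ is defined in the same way. The excess risk is $\mathcal E(w)=R(w)-\min_{\mathcal W}R$.

### Link losses and minimax risk

**Definition 1** (Link of order $q$). Let $q\in[1,2]$. A function $\psi$ on the unit ball of $\mathbb R^r$ is a *link* if it is 1-Lipschitz and, when $r\ge2$, depends only on the norm of its argument. It has *order $q$* if there is a map $\psi'$ with $\|\psi'\|\le1$ such that
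$$
|\psi(\tilde y)-\psi(y)-\langle\psi'(y),\tilde y-y\rangle|\le\|\tilde y-y\|^q\quad\text{for all }y,\tilde y.
$$

**Definition 2** (Problem class). A problem belongs to $\mathcal P(r,q)$ if each $f(\cdot;z)$ is convex and 1-Lipschitz on $\mathbb R^{r\times d}$, and
$$
g(w;z,\tilde z)=\psi_{z,\tilde z}\big(w\,v(z,\tilde z)\big),
$$
where each $\psi_{z,\tilde z}$ is a link of order $q$ and $v(z,\tilde z)\in\mathbb R^d$ has norm at most one. The minimax excess risk is
$$
\mathfrak M_n(\tau,r,q)=\sup_{d,\mathcal Z,f,g}\ \inf_A\ \sup_\rho\ \mathbb E\,\mathcal E(A(S)),
$$
where $A$ ranges over possibly randomized algorithms with values in $\mathcal W$.

**Remark 1.** Every link has order 1, with $\psi'=0$. Taking $v=(x-\tilde x)/2$ for inputs in the unit ball, the class $\mathcal P(r,1)$ contains the contrastive hinge loss $(m-\|wv\|)_+$ and, for $r=1$, the ramp ranking loss. The quadratic must-link and cannot-link terms $\pm\|wv\|^2/2$ have order 2.

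We write $c,C$ for positive universal constants, and $\lesssim,\gtrsim,\asymp$ for comparisons up to such constants.

## Main Results

### Minimax bounds for PPL

The cost of mixing is
$$
\Delta_q:=\min\Big\{\tau,\ \lambda,\ \lambda^{\frac2{q+2}}\Big(\frac{\tau r}{n}\Big)^{\frac q{q+2}}\Big\}.
$$
The next two theorems are proved in Sections B.1 and B.2.

**Theorem 1.** For all $n\ge2$, $r\ge1$, $\tau\in[0,1]$ and $q\in[1,2]$,
$$
\mathfrak M_n(\tau,r,q)\gtrsim n^{-1/2}+\Delta_q .
$$
The lower bound $c\Delta_q$ holds even when both losses are nonnegative, $f$ is 1-smooth, and some model makes both losses vanish almost surely.

**Theorem 2.** For all $n\ge2$, $r\ge1$ and $\tau\in[0,1]$,
$$
\mathfrak M_n(\tau,r,1)\lesssim n^{-1/2}+\Delta_1 .
$$
For $q\in(1,2]$, with the convention $1/0=\infty$,
$$
\mathfrak M_n(\tau,r,q)\lesssim n^{-1/2}\log n+\min\Big\{\frac1{2-q},\ \log n\Big\}\Delta_q .
$$

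**Remark 2.** For $q=1$ the bounds match in all parameters and give the formula in the abstract. For fixed $\tau\in(0,1)$, fixed $q<2$ and $r\le n$, the rate is $\Theta((r/n)^{q/(q+2)})$. If $r\ge n$, then $\Delta_q=\min\{\tau,1-\tau\}$. Hence no sample size suffices for all embedding dimensions, although both endpoints have rate $n^{-1/2}$ uniformly in $r$.

**Remark 3.** The exponent comes from a balance of two effects. With $k$ input directions, a cannot-link loss can charge $k^{-q/2}$ to every model that stays away from the unit sphere. This penalizes averaging several plausible solutions. Near the sphere there are $e^{\Omega(rk)}$ separated candidates, and a convex loss that is active with probability about $rk/n$ can hide the correct one. The learner must pay about $\lambda k^{-q/2}$ or $\tau rk/n$. For $r=q=1$ and $\tau=1/2$, the hard problem has dimension only about $n^{2/3}$.

### Generalization bounds of RRM for PPL

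We next consider exact global minimizers of the regularized empirical risk, so optimization error plays no role. The proofs are in Sections B.3 and B.4.

**Theorem 3.** There is a universal $c>0$ with the following property. If $\tau\in(0,1)$ and $r\le c\tau^2n$, then some problem in $\mathcal P(r,1)$ satisfies the following with probability at least $1/2$. For every function $h:[0,1]\to\mathbb R$, every minimizer $\hat w$ of $R_S(w)+h(\|w\|)$ over $\mathcal W$ has
$$
\mathcal E(\hat w)\ge c\sqrt{\tau(1-\tau)}\,(r/n)^{1/4}.
$$

**Theorem 4.** Let $r\le n$ and $\sigma=(r/n)^{1/4}$. For every problem in $\mathcal P(r,1)$ and every $\tau\in[0,1]$, any minimizer $\hat w$ of $R_S(w)+\frac\sigma2\|w\|^2$ over $\mathcal W$ satisfies
$$
\mathbb E\,\mathcal E(\hat w)\lesssim(r/n)^{1/4}.
$$

**Remark 4.** Theorem 3 holds for all $h$ on a single event. Choosing the regularization parameter by validation, or even with knowledge of $\rho$, therefore does not help.

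### Limits of optimistic generalization bounds

The construction for Theorem 1 with $r=1$ and $q=2$ gives the following.

**Corollary 1.** Let $\tau=1/2$. For each $n$ there are a convex pointwise loss and a pairwise loss of a linear score, both nonnegative, 1-Lipschitz and 2-smooth, with the following property. Every algorithm has expected excess risk at least $c/\sqrt n$ on some distribution with $\min_{\mathcal W}R=0$.

**Remark 5.** On these distributions each loss alone is learned at rate $1/n$, up to logarithms (Srebro, Sridharan, and Tewari 2010). So the optimistic rate of Wang et al. (2023, Theorem 6 and Remark 9) cannot be extended to smooth cannot-link losses. Our examples do not contradict their theorems, whose convexity hypotheses fail here.

## Conclusion

Mixing a convex pointwise loss with a non-convex pairwise link loss can be polynomially harder than learning either one. For scalar scores, the minimax exponent drops from $1/2$ to $1/3$, and that of RRM drops to $1/4$.

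Three questions remain open. Theorem 2 has logarithmic gaps for $q>1$. The RRM bounds do not match as $\tau$ approaches 0 or 1. Finally, our optimal learner takes exponential time, and our hard pointwise loss has exponentially many pieces, so efficiently computable subclasses deserve separate study.

## A. Notations

| Symbol | Meaning |
|---|---|
| $\lambda$ | $1-\tau$ |
| $v,\ v_{ij}$ | $v(z,\tilde z),\ v(z_i,z_j)$ |
| $\Gamma$ | Standard Gaussian matrix in $\mathbb R^{r\times d}$ |
| $\nu\phi$ | $\mathbb E\phi(z)-\frac1n\sum_i\phi(z_i)$ |
| $X_S(w)$ | $\tau\big(R^{point}(w)-R_S^{point}(w)\big)$ |
| $\lVert Y\rVert_p$ | $(\mathbb E\lvert Y\rvert^p)^{1/p}$ |

## B. Proofs of main theoretical results

### B.1 Proof of Theorem 1

We first prove the bound $c\Delta_q$, for which we may assume $0<\tau<1$.

**The distributions.** Fix an integer $k\ge1$ and $p\in(0,1]$. Put $d=k$ and $m=k^{-1/2}$. Let $u_1,\dots,u_M$ be a maximal subset of $\{\pm(rk)^{-1/2}\}^{r\times k}$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, at most a fraction $e^{-rk/8}$ of the cube has inner product above $1/2$ with a given vertex. Hence $M\ge e^{rk/8}$. Each $u_\theta$ has norm one, and each of its columns has norm $m$.

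An example is $z=(x,I)$, with independent components.

- The input $x$ equals $0$ with probability $1/2$, and is otherwise uniform on $e_1,\dots,e_k$.
- The label $I$ equals a blank symbol $\perp$ with probability $1-p$. Otherwise it is a uniform subset of $[M]$ under $\rho_0$, and a uniform subset containing $\theta$ under $\rho_\theta$, for $\theta\in[M]$.

Put $P_I=\operatorname{conv}(\{0\}\cup\{u_\theta:\theta\in I\})$ and $P_\perp=\mathbb R^{r\times k}$.

**The pairwise loss.** Call a pair cannot-link if exactly one of $x,\tilde x$ is zero. On such pairs let
$$
g_0(w;z,\tilde z)=\frac{m^q}4\,\chi\Big(\frac{w(x-\tilde x)}m\Big),\qquad \chi(y)=(1-\|y\|^2)_+^2,
$$
and let $g_0=0$ on all other pairs. The function $\chi$ is 2-Lipschitz and 8-smooth. Its first-order remainder at distance $t$ is therefore at most $4\min\{t,t^2\}\le4t^q$. So $g_0$ has a link of order $q$, and it is 2-smooth when $q=2$. It vanishes at every $u_\theta$.

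By Jensen's inequality,
$$
\mathbb E g_0(w;z,\tilde z)=\frac{m^q}{8k}\sum_{j=1}^k(1-k\|we_j\|^2)_+^2\ge\frac{m^q}8(1-\|w\|^2)_+^2 .
$$
In particular,
$$
\|w\|\le\tfrac{15}{16}\quad\Longrightarrow\quad\mathbb E g_0(w;z,\tilde z)\ge m^q/600. \tag{1}
$$

**The pointwise loss.** For $\theta\ne\theta'$ we have $\|u_\theta+u_{\theta'}\|\le\sqrt3<7/4$. So at most one index satisfies $\langle w,u_\theta\rangle>\frac78\|w\|$. Call it $\theta(w)$, and set $\theta(w)=1$ if there is none. Projecting onto the direction of $w$ gives, for $I\subseteq[M]$,
$$
\|w\|>\tfrac{15}{16}\ \text{ and }\ \theta(w)\notin I\quad\Longrightarrow\quad\operatorname{dist}(w,P_I)\ge\tfrac1{16}. \tag{2}
$$

Let $f(w;z)=H(\operatorname{dist}(w,P_I))$, where $H(t)=t^2/2$ for $t\le1$ and $H(t)=t-1/2$ otherwise. This is the Moreau envelope of the distance to a convex set, so it is convex, 1-Lipschitz and 1-smooth.

Under $\rho_\theta$, both losses vanish almost surely at $u_\theta$. If $\theta(w)\neq\theta$, then with probability $p/2$ the label is a subset omitting $\theta(w)$. By (1) and (2),
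$$
\theta(w)\ne\theta\quad\Longrightarrow\quad\mathcal E(w)\ge\min\{\tau p/1024,\ \lambda m^q/600\}. \tag{3}
$$

**The index cannot be identified.** Take $p=\min\{1,rk/(16n)\}$, and let $n_I$ be the number of non-blank labels in $S$. The likelihood ratio of $\rho_\theta^n$ to $\rho_0^n$ is at most $2^{n_I}$. For any algorithm $A$,
$$
\frac1M\sum_{\theta=1}^M\Pr_{\rho_\theta}\big[\theta(A(S))=\theta\big]\le\frac{\mathbb E_{\rho_0}2^{n_I}}M=\frac{(1+p)^n}M\le e^{-rk/16}\le\frac{16}{17}.
$$
By (3), for some $\theta$,
$$
\mathbb E\,\mathcal E(A(S))\gtrsim\min\{\tau,\ \tau rk/n,\ \lambda k^{-q/2}\}.
$$
The last two terms coincide at $k_*=(\lambda n/(\tau r))^{2/(q+2)}$, where they equal the third term of $\Delta_q$. Taking $k=\lceil k_*\rceil\le2\max\{1,k_*\}$ gives the bound $c\Delta_q$. This also proves Corollary 1.

**The term $n^{-1/2}$.** Now let $\tau\in[0,1]$ and $d=1$. Let $z\in\{\pm1\}$ have mean $\pm\mu$, where $\mu=1/(4\sqrt n)$. By Pinsker's inequality, the two laws of $S$ are within total variation distance $1/2$.

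If $\tau\ge1/2$, take $f=zw_{11}$ and $g=0$. Otherwise take $f=0$ and $g=z\|w\|^2/4$, whose link has every order $q\in[1,2]$. In both cases, the excess risks of any $w$ under the two laws sum to at least $\mu/8$. Le Cam's two-point argument gives the bound $c/\sqrt n$. ∎

### B.2 Proof of Theorem 2

In the upper bounds we assume $f(0;z)=g(0;z,\tilde z)=0$, since subtracting these values changes no excess risk. We use four standard facts.

* **(F1) Convex learning** (Shalev-Shwartz et al. 2010). For a convex 1-Lipschitz loss on a compact convex subset of $\mathcal W$, RRM on $n$ independent examples with regularizer $\|w\|^2/\sqrt n$ has expected excess risk $\lesssim n^{-1/2}$.
* **(F2) Contraction** (Ledoux and Talagrand 1991, Theorem 4.12). For independent random signs $s_i$ and 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$, we have $\mathbb E\sup_t|\sum s_i\phi_i(t_i)|\le2\,\mathbb E\sup_t|\sum s_it_i|$ over any bounded set of vectors $t$.
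* **(F3) Sudakov's inequality** (ibid., Section 3.3). If $Q$ is compact and $\mathbb E\sup_{\zeta\in Q}\langle\zeta,\Gamma\rangle\le\alpha$, then for each $k\ge1$, $Q$ contains a Euclidean $\alpha/\sqrt k$-net of size at most $e^{Ck}$.
* **(F4) Bernstein's inequality with a union bound.** For at most $e^k$ functions $\phi$, where $k\ge1$, each with $\|\phi\|_2\le s$ and $|\phi|\le b$, we have $\|\max_\phi|\nu\phi|\|_4\lesssim s\sqrt{k/n}+bk/n$.

The first two lemmas are also standard. We include their proofs to make the dependence on $r$ explicit.

**Lemma 1.** For links vanishing at zero, $\mathbb E\sup_{\mathcal W}|R^{pair}-R_S^{pair}|\lesssim n^{-1/2}$.

*Proof.* A $U$-statistic is an average, over permutations, of means over $n'=\lfloor n/2\rfloor$ disjoint pairs. By Jensen's inequality and symmetrization, it suffices to show
$$\mathbb E\sup_{w\in\mathcal W}\Big|\sum_{i\le n'}s_i\psi_i(wv_i)\Big|\lesssim\sqrt{n'}$$
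for fixed links $\psi_i$ and vectors $\|v_i\|\le1$. For $r=1$ this follows from (F2) and $\mathbb E\|\sum s_iv_i\|\le\sqrt{n'}$.

For $r\ge2$, (F2) reduces the claim to $\psi_i=\|\cdot\|$. If $\xi$ is standard Gaussian in $\mathbb R^r$, then $\|wv_i\|=\sqrt{\pi/2}\,\mathbb E|\langle w^\top\xi,v_i\rangle|$ and $\mathbb E\|w^\top\xi\|\le1$. By homogeneity,
$$
\Big|\sum_is_i\|wv_i\|\Big|\le\sqrt{\pi/2}\,\sup_{u\in\mathbb R^d,\ \|u\|\le1}\Big|\sum_is_i|\langle u,v_i\rangle|\Big|,
$$
and the case $r=1$ applies. ∎

**Lemma 2** (Dual Sudakov inequality; see Ledoux and Talagrand 1991, Section 3.3). Let $N$ be a seminorm with $\mathbb EN(\Gamma)\le\alpha$. For every $k\ge1$, $\mathcal W$ contains an $\alpha/\sqrt k$-net for $N$ of size at most $e^{9k}$.

*Proof.* Suppose that some points $u\in\mathcal W$ have pairwise $N$-distances above $\alpha/\sqrt k$. Then the sets $4\sqrt k\,u+\{N\le2\alpha\}$ are disjoint. The symmetric set $\{N\le2\alpha\}$ has Gaussian measure at least $1/2$, so each translate has measure at least $e^{-8k}/2$. There are thus at most $2e^{8k}$ points, and a maximal such family is a net. ∎

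The next lemma shows that the pointwise loss is nearly affine on good models, within any cell that the pairwise loss barely distinguishes. Define
$$N_2(w)=(\mathbb E\|wv\|^2)^{1/2}.$$
Then $N_2(w)\le\|w\|$ and $\mathbb EN_2(\Gamma)\le\sqrt r$.

**Lemma 3.** Let $U\subseteq\mathcal W$ be nonempty, compact and convex, with $N_2$-diameter at most $\delta$. There are $u\in U$ and subgradients $a(z)\in\partial f(u;z)$ such that
$$
D(w;z):=f(w;z)-f(u;z)-\langle a(z),w-u\rangle
$$
satisfies, for all $w\in U$,
$$
0\le D(w;z)\le2\|w-u\|,\qquad\tau\,\mathbb ED(w;z)\le\mathcal E(w)+2\lambda\delta^q .
$$

*Proof.* Fix $\bar u\in U$ and define the affine function
$$
\Lambda(w)=\mathbb E\big[\psi_{z,\tilde z}(\bar uv)+\langle\psi'_{z,\tilde z}(\bar uv),(w-\bar u)v\rangle\big].
$$
On $U$ we have $|R^{pair}(w)-\Lambda(w)|\le\mathbb E\|(w-\bar u)v\|^q\le\delta^q$.

Let $u$ minimize the convex function $\tau R^{point}+\lambda\Lambda$ over $U$. By first-order optimality and the sum rule, there are subgradients $a(z)$ with
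$$
\tau\langle\mathbb Ea(z),w-u\rangle+\lambda(\Lambda(w)-\Lambda(u))\ge0\quad\text{for all }w\in U.
$$
Consequently,
$$
\tau\,\mathbb ED(w;z)\le(\tau R^{point}+\lambda\Lambda)(w)-(\tau R^{point}+\lambda\Lambda)(u)\le R(w)-R(u)+2\lambda\delta^q .
$$
Finally, $R(w)-R(u)\le\mathcal E(w)$. The bounds on $D$ follow from convexity and Lipschitz continuity. ∎

We now apply Lemma 3 at all scales.

**Lemma 4.** Let $K$ be a power of two, and let $k$ range over $\{1,2,4,\dots,K\}$. Let $T\subseteq\mathcal W$ be a fixed nonempty set with $|T|\le e^{C_0K}$. Suppose that for each $k$, $T$ splits into at most $e^{C_0k}$ sets of Euclidean diameter at most $b_k$. Define
$$
\Phi(\epsilon)=\frac1{\sqrt n}+\sum_k\left[\frac{\tau b_kk}n+\sqrt{\frac{\tau b_kk}n\Big(\epsilon+\lambda\big(\tfrac rk\big)^{q/2}\Big)}+\frac{\min\{1,(\tau^2(\epsilon+\lambda)\sqrt k)^{1/3}\}}{\sqrt n}\right].
$$
Then for every $\epsilon>0$ with $\Phi(\epsilon)\le C_0\epsilon$,
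$$
\mathbb E\max_{w\in T}\big[X_S(w)-\tfrac12\mathcal E(w)\big]\lesssim\epsilon .
$$
The constants here and in the proof depend only on $C_0$.

*Proof.* Let $T_\epsilon=\{w\in T:\mathcal E(w)\le\epsilon\}$, and let a maximum over an empty set be zero. We first show that for every $\epsilon>0$,
$$
\Big\|\max_{T_\epsilon}|X_S|\Big\|_4\lesssim\Phi(\epsilon). \tag{4}
$$

*Step 1: removing a linear part.* Apply Lemma 3 with $U=\mathcal W$ and $\delta=2$ to obtain $u_0,a_0,D_0$. Suppressing the argument $z$, we have
$$
X_S(w)=\tau\,\nu f(u_0)+\tau\langle\nu a_0,w-u_0\rangle+\tau\,\nu D_0(w).
$$
The first two terms are bounded, uniformly in $w$, by $|\nu f(u_0)|+2\|\nu a_0\|$. This has $L_4$ norm $\lesssim n^{-1/2}$, because $|f(u_0)|\le1$ and $\|a_0\|\le1$.

*Step 2: partitions.* Fix $k$. By the hypothesis and Lemma 2, $T_\epsilon$ splits into $e^{Ck}$ pieces with Euclidean diameter at most $b_k$ and $N_2$-diameter at most $2\min\{1,\sqrt{r/k}\}$. Apply Lemma 3 to the convex hull of each piece to obtain $a$ and $D$. For $w$ in that piece,
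$$
0\le D(w)\le2b_k,\qquad\tau\,\mathbb ED(w)\le\epsilon+8\lambda\min\{1,(r/k)^{q/2}\}. \tag{5}
$$
Also $\tau\,\mathbb ED_0(w)\le\epsilon+8\lambda$.

The seminorm $N_4(w)=\|\langle a-a_0,w\rangle\|_4$ satisfies $\mathbb EN_4(\Gamma)\le(3\cdot2^4)^{1/4}\le3$. Use Lemma 2 to split the piece further into sets of $N_4$-diameter at most $6/\sqrt k$. Finally, intersect with the partitions at all earlier levels. This gives nested partitions with at most $e^{Ck}$ cells at level $k$.

*Step 3: increments.* Let $w,w'$ lie in one cell of level $k$. Then
$$
\tau(D_0(w)-D_0(w'))=\tau(D(w)-D(w'))+Y,\qquad Y=\tau\langle a-a_0,w-w'\rangle. \tag{6}
$$
The left side is bounded in absolute value by $2\tau b_k$. By (5),
$$
\|\tau D(w)\|_2^2\le2\tau b_k\big(\epsilon+8\lambda(r/k)^{q/2}\big),
$$
and the same holds for $w'$.

By construction, $\|Y\|_4\le6\tau/\sqrt k$. By (6) and the nonnegativity of $D$ and $D_0$, we also have $\|Y\|_1\le4(\epsilon+8\lambda)$. Hölder's inequality gives $\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}$, and clearly $\|Y\|_2\le\|Y\|_4$. Hence
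$$
\sqrt k\,\|Y\|_2\lesssim\min\{1,(\tau^2(\epsilon+\lambda)\sqrt k)^{1/3}\}.
$$

*Step 4: chaining.* Let $\pi_kw$ be a fixed representative of the level-$k$ cell of $w$, and set $\pi_{2K}w=w$. Then
$$
D_0(w)=D_0(\pi_1w)+\sum_k\big[D_0(\pi_{2k}w)-D_0(\pi_kw)\big].
$$
The first term ranges over a bounded number of bounded functions. The $k$th increment ranges over at most $e^{Ck}$ functions, each covered by Step 3. Applying (F4) to each term and summing proves (4).

*Step 5: peeling.* Assume $\Phi(\epsilon)\le C_0\epsilon$, and let $Z_j=\max_{T_{2^j\epsilon}}|X_S|$. Since $\Phi(2^j\epsilon)\le2^{j/2}\Phi(\epsilon)$, (4) gives $\|Z_j\|_4\lesssim2^{j/2}\epsilon$. Grouping the models by their excess risk gives
$$
\max_T\big[X_S-\tfrac12\mathcal E\big]\le Z_0+\sum_{j\ge1}(Z_j-2^{j-2}\epsilon)_+ .
$$
Because $\mathbb E(Z-t)_+\le\mathbb EZ^4/t^3$, the $j$th term has expectation $\lesssim2^{-j}\epsilon$. Summing completes the proof. ∎

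**Proof of Theorem 2.** We may assume $n\ge6$. Each of the two risks varies by at most 2 on $\mathcal W$. Minimizing $R_S^{pair}$ therefore gives expected excess risk at most $2\tau+Cn^{-1/2}$, by Lemma 1. Applying (F1) to $f$ alone gives at most $2\lambda+Cn^{-1/2}$.

It remains to treat the case $\Delta_q<\min\{\tau,\lambda\}$. Put $K_*=rk_*$, with $k_*$ as in Section B.1. Then
$$\Delta_q=\tau K_*/n=\lambda(r/K_*)^{q/2},$$
so $K_*<n$. Let $K$ be the least power of two that is at least $\max\{1,K_*\}$. Then $K\le2n$ and
$$
\epsilon_0:=\tau K/n+\lambda(r/K)^{q/2}\le3\Delta_q+1/n .
$$
The learner uses three disjoint subsamples $S^1,S^2,S^3$, each of size $\lfloor n/3\rfloor$.

*Stage 1: cells.* Let $\hat N(w)^2$ be the average of $\|wv_{ij}\|^2$ over ordered pairs of distinct indices in $S^1$. By Lemma 2, $\mathcal W$ is covered by at most $e^{9K}$ convex sets
$$
U_u=\{w\in\mathcal W:\hat N(w-u)\le\sqrt{r/K}\},\qquad u\in\mathcal W.
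$$
Let $\eta$ be the supremum, over $\|w\|\le2$, of the absolute difference between $\mathbb E\|wv\|^q$ and its empirical version on $S^1$. Lemma 1 for the link $\|y\|^q/2$, together with homogeneity, gives $\mathbb E\eta\lesssim n^{-1/2}$.

*Stage 2: candidates.* For each center $u$, consider the convex 1-Lipschitz loss
$$
\ell_u(w;z,\tilde z)=\tau f(w;z)+\lambda\big[\psi_{z,\tilde z}(uv)+\langle\psi'_{z,\tilde z}(uv),(w-u)v\rangle\big].
$$
On $U_u$, its mean differs from $R$ by at most $\lambda((r/K)^{q/2}+\eta)$. Apply (F1) to $\ell_u$ on $U_u$, using disjoint pairs from $S^2$. Let $T$ be the set of outputs.

One of the cells, determined by $S^1$, contains a minimizer of $R$. The guarantee for this cell alone gives
$$
\mathbb E\min_T\mathcal E\lesssim n^{-1/2}+\epsilon_0. \tag{7}
$$

*Stage 3: selection.* Output a minimizer $\hat w$ of $R_{S^3}$ over $T$. Conditionally on $S^1,S^2$, the empirical risk of the best element of $T$ is unbiased. Comparing $\hat w$ with that element and using Lemma 1 gives
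$$
\mathbb E\,\mathcal E(\hat w)\le\mathbb E\min_T\mathcal E+\mathbb EX_{S^3}(\hat w)+Cn^{-1/2}. \tag{8}
$$

We apply Lemma 4 conditionally, with $b_k=2$. Using sample size $\lfloor n/3\rfloor$ changes only constants. For $\epsilon\ge n^{-1/2}+\epsilon_0$,
$$
\sum_k\Big(\frac{\tau k}n+\sqrt{\frac{\tau k\epsilon}n}\Big)\lesssim\epsilon,
$$
and
$$
\sum_k\sqrt{\frac{\tau k}n\,\lambda\Big(\frac rk\Big)^{q/2}}\le\epsilon_0\sum_k\Big(\frac kK\Big)^{\frac{2-q}4}\lesssim\epsilon_0\min\Big\{\frac1{2-q},\log n\Big\}.
$$
The remaining terms of $\Phi$ are dominated by a geometric series. Their sum is at most a constant times
$$
\frac{(\tau^2(\epsilon+\lambda)\sqrt K)^{1/3}}{\sqrt n}=\Big(\frac\tau{\sqrt n}\cdot\frac{\tau K}n\cdot\frac{\epsilon+\lambda}{\sqrt K}\Big)^{1/3}.
$$
For $q=1$, each of the three factors is at most $2\epsilon$. For every $q$, the same sum is also $\lesssim n^{-1/2}\log n$. Hence $\Phi(\epsilon)\lesssim\epsilon$ for
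$$
\epsilon=\begin{cases}n^{-1/2}+\epsilon_0,&q=1,\\[2pt] n^{-1/2}\log n+\epsilon_0\min\{(2-q)^{-1},\log n\},&q>1.\end{cases}
$$
Lemma 4 now gives $\mathbb EX_{S^3}(\hat w)\le\frac12\mathbb E\,\mathcal E(\hat w)+C\epsilon$. With (7) and (8), this yields $\mathbb E\,\mathcal E(\hat w)\lesssim\epsilon$. ∎

### B.3 Proof of Theorem 3

We shrink the construction of Section B.1 and add a linear term that penalizes strong regularization. Use the distribution $\rho_0$ with
$$
q=1,\qquad k=\lfloor c_1n/r\rfloor,\qquad p=\frac{rk}{100n},
$$
where $c_1\in(0,1)$ is a universal constant fixed below.

The constant $c$ of the theorem is chosen after $c_1$. For small $c$, the assumption $r\le c\tau^2n$ gives $rk\ge c_1n/2\ge16$ and $p\ge c_1/200$. It also gives
$$m/\tau\le\sqrt{2c/c_1},$$
which can be made smaller than any given constant.

Let $d=k+1$, and write $w=(V,t)$ with $V\in\mathbb R^{r\times k}$ and $t\in\mathbb R^r$. Put
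$$
\epsilon=\sqrt{\tau\lambda m},\qquad s=\frac\epsilon{4800\,\tau},\qquad\text{so that}\quad\lambda m=4800\,\epsilon s .
$$
Define
$$
f(w;z)=\frac s2\operatorname{dist}(V/s,P_I)-\frac\epsilon\tau t_1,\qquad g(w;z,\tilde z)=s\,g_0(V/s;z,\tilde z).
$$
Since $\epsilon/\tau\le\sqrt{m/\tau}\le1/2$, this problem lies in $\mathcal P(r,1)$, and $s<1/2$.

**Two events.** By Markov's inequality, $n_I\le rk/10$ with probability at least $0.9$. Given such a value of $n_I$, the probability that no index belongs to all non-blank labels is
$$
(1-2^{-n_I})^M\le\exp(-e^{rk/8}2^{-rk/10})\le0.1 .
$$
Thus, with probability at least $0.8$, some $\theta^*$ belongs to every non-blank label.

Next, apply Lemma 1 to $g_0-g_0(0;\cdot)$. The empirical mean of $g_0(0;\cdot)$ has variance $\lesssim1/n$. So with probability at least $0.9$, the empirical and population means of $g_0$ differ by at most $C/\sqrt n\le C\sqrt{c_1}\,m$ throughout the unit ball. Fix $c_1$ so that this is at most $m/1200$. By (1), on this event,
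$$
\|V\|\le\tfrac{15}{16}s\quad\Longrightarrow\quad\lambda R_S^{pair}(w)\ge\frac{\lambda sm}{1200}=4\epsilon s^2. \tag{9}
$$
Both events hold with probability at least $0.7$, and we work on their intersection.

**The risk of RRM.** Whatever $h$ is, $\hat w=(\hat V,\hat t)$ minimizes $R_S$ on the sphere of radius $\varrho=\|\hat w\|$. If $\varrho\le1/2$, then $R(\hat w)\ge-\epsilon/2$.

If $\varrho>1/2$, compare $\hat w$ with $w'=(su_{\theta^*},\sqrt{\varrho^2-s^2}\,e_1)$. At $w'$, all empirical distance terms and pairwise terms vanish. Hence
$$
-\epsilon\varrho+\lambda R_S^{pair}(\hat w)\le R_S(\hat w)\le-\epsilon\sqrt{\varrho^2-s^2}\le-\epsilon\varrho+2\epsilon s^2 .
$$
By (9), this forces $\|\hat V/s\|>15/16$. Under $\rho_0$, a fresh label is a subset omitting $\theta(\hat V/s)$ with probability $p/2$. So (2) gives
$$R(\hat w)\ge-\epsilon+\tau sp/64.$$

Since $\tau s=\epsilon/4800$ and $p\ge c_1/200$, in both cases $R(\hat w)\ge-\epsilon+c_2\epsilon$, where $c_2>0$ depends only on $c_1$. On the other hand,
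$$
R((0,e_1))=-\epsilon+\lambda sm/8\le-\epsilon+\epsilon m/\tau .
$$
Choose $c$ so that $m/\tau\le c_2/2$ and $c\le c_2/2$. Then $\mathcal E(\hat w)\ge c\epsilon$. Since $m\ge\sqrt{r/n}$, the theorem follows. ∎

### B.4 Proof of Theorem 4

We show that $\hat w$ lies close to a small set determined by half of the sample. We then apply Lemma 4 to the other half.

**Step 1: the pairwise loss acts as a linear term.** Let $N(w)=\mathbb E\|wv\|$, and let $N_S$ be its empirical version. Put $Q=\partial N(0)$ and $Q_S=\partial N_S(0)$. These compact convex sets have support functions $N$ and $N_S$. So every point of $Q_S$ is within distance
$$\eta=\sup_{\mathcal W}|N-N_S|$$
of $Q$, and Lemma 1 gives $\mathbb E\eta\lesssim n^{-1/2}$.

Since $\mathbb EN(\Gamma)\le\sqrt r$, (F3) provides a $\sqrt{r/k}$-net $Q_k\subseteq Q$ of size at most $e^{Ck}$ for each $k\ge1$.

The links are 1-Lipschitz, so $R_S^{pair}(w)\le R_S^{pair}(\hat w)+N_S(w-\hat w)$. Therefore $\hat w$ also minimizes the convex function
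$$
\tau R_S^{point}(w)+\lambda N_S(w-\hat w)+\tfrac\sigma2\|w\|^2
$$
over $\mathcal W$. Hence there are $a_i\in\partial f(\hat w;z_i)$, with average $\bar a$, and $\hat\zeta\in Q_S$ such that
$$
\langle\tau\bar a+\lambda\hat\zeta+\sigma\hat w,\ w-\hat w\rangle\ge0\quad\text{for all }w\in\mathcal W. \tag{10}
$$

**Step 2: a random split.** Independently of everything above, choose a uniform subset $J\subset[n]$ of size $\lceil n/2\rceil$. Let $S'$ consist of the examples indexed by $J$, and let $S''$ consist of the others. These are independent samples from $\rho$.

Let $\bar a'$ be the average of the $a_i$ over $J$. Conditionally on $S$ and the $a_i$, it is a mean of vectors of norm at most one, sampled without replacement. So $\mathbb E\|\bar a-\bar a'\|^2\le2/n$.

For $y\in\mathbb R^{r\times d}$, define
$$
w(y)=\arg\min_{w\in\mathcal W}\Big\{\tau R_{S'}^{point}(w)+\langle y,w\rangle+\tfrac\sigma2\|w\|^2\Big\}.
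$$
By strong convexity this map is $1/\sigma$-Lipschitz. By (10),
$$\hat w=w\big(\lambda\hat\zeta+\tau(\bar a-\bar a')\big).$$

Let $K$ be the least power of two that is at least $n$, and put $T=\{w(\lambda\zeta):\zeta\in Q_K\}$. This set depends on the sample only through $S'$, and
$$
\mathbb E\operatorname{dist}(\hat w,T)\le\frac{\mathbb E\eta+\sqrt{r/K}+\sqrt{2/n}}\sigma\lesssim\sigma, \tag{11}
$$
because $\sigma^2=\sqrt{r/n}$.

**Step 3: applying Lemma 4.** We have $\sqrt{r/k}=\sigma^2\sqrt{n/k}$. The net $Q_k$ therefore splits $T$ into at most $e^{Ck}$ sets of diameter at most
$$b_k=2\min\{1,\sigma\sqrt{n/k}\}.$$
Using the two bounds on $b_k$ in turn,
$$
\frac{b_kk}n\le2\sigma\sqrt{\frac kn},\qquad\frac{b_kk}n\sqrt{\frac rk}\le2\sigma^2\sqrt{\frac kn}.
$$
With $q=1$, summing over dyadic $k\le K\le2n$ gives $\Phi(\sigma)\lesssim\sigma+n^{-1/2}\log n\lesssim\sigma$.

The function $X_{S''}-\frac12\mathcal E$ is 3-Lipschitz on $\mathcal W$. Lemma 4, applied conditionally on $S'$, and (11) thus give
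$$
\mathbb EX_{S''}(\hat w)\le\tfrac12\mathbb E\,\mathcal E(\hat w)+C\sigma .
$$
Since $J$ is independent of $(S,\hat w)$, averaging over $J$ shows that $\mathbb EX_{S''}(\hat w)=\mathbb EX_S(\hat w)$.

Finally, $R_S(\hat w)\le R_S(w^*)+\sigma/2$ for a fixed minimizer $w^*$ of $R$. By Lemma 1,
$$
\mathbb E\,\mathcal E(\hat w)\le\frac\sigma2+Cn^{-1/2}+\mathbb EX_S(\hat w)\le\tfrac12\mathbb E\,\mathcal E(\hat w)+C\sigma .
$$
Rearranging proves the theorem. ∎
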